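\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{assum}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\Oo}{\mathbb{O}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cR}{\mathcal{R}}
\DeclareMathOperator{\He}{He}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Fault Estimation with a Fast Adaptive Unknown Input Observer:\\
A Slope-Dependent LMI Approach and Its Converse}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies the joint estimation of the states, actuator faults and sensor faults of globally Lipschitz systems with linear outputs. Mohite, Sheikh and Wagh gave a sufficient LMI condition for designing a fast adaptive unknown input observer (FAUIO) for these systems. We replace it by a hierarchy of LMIs whose gain variable may depend on the slopes of the nonlinearity, although these slopes are not measured. Every solution yields a global finite-dimensional observer that needs no output derivative and attains the $\mathcal H_\infty$ level of the LMI. Its correction term solves a quadratic program, whose size may be exponential in the dimension. Conversely, suppose that the nonlinearity is $C^1$ and its slope bounds are tight. Then no estimator of any structure satisfies a quadratic dissipation inequality, with finite sensitivity to sensor noise and its derivative, at a level below the limit of the hierarchy. Both results extend to disturbance-affected systems. For a plant with six states, the hierarchy reaches every positive level, whereas no choice of gains in the earlier FAUIO attains a finite one.
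\end{abstract}

\section{Introduction}

A controller can compensate for a fault or an attack much better if it knows the size of the corrupting signal. Model-based fault estimation provides this information by running an observer on a model augmented with the faults. For Lipschitz systems, the observer is usually computed from a linear matrix inequality (LMI), so the conservatism of that LMI decides which plants can be treated.

Zhang et al.~\cite{zhang} introduced a fast adaptive law driven by the output error and its derivative. Gao et al.~\cite{gao} developed a FAUIO for simultaneous actuator and sensor faults. Mohite, Sheikh and Wagh~\cite{msw} combined these ideas with the slope description of~\cite{zb} and the Young inequality of~\cite{circle}. Their main result, \cite[Theorem~1]{msw}, is a sufficient LMI based on a block-diagonal Lyapunov matrix. Ghanipoor et al.~\cite{ultra} use a full Lyapunov matrix, optimise the unknown input gain, and need no matching condition. Annabi~\cite{annabi} reconstructs the output derivative by sliding modes, for plants evolving in a known compact set, and injects it as a second measurement.

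The estimators of~\cite{msw,ultra,annabi} inject their innovations through constant matrices. The slopes $\theta$ in the error dynamics depend on the unknown state, so one gain has to serve all of them. When $\theta$ is measured, the gain can be scheduled~\cite{marx}. Scheduling on an estimate creates a mismatch term that must be dominated~\cite{ichalal}. Similarly, the differential detectability condition of Sanfelice and Praly~\cite{sp} gives a local observer, and their non-local results require an additional convexity property.

We show that, for the plants of~\cite{msw}, the LMI may be written \emph{as if the slopes were measured}, with no loss of attenuation level. The approach has three steps.
\begin{enumerate}
\item The box of slopes is divided into cells, each with its own gain variable.
\item The resulting gains cannot be implemented. They are replaced by one nonlinear correction term, obtained from the extension argument of Kirszbraun and Minty~\cite{kirszbraun,minty}.
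\item This term is nonlinear in the output derivative, so the usual change of variables cannot remove that derivative. It is supplied instead by a filter with an adaptive learning rate.
\end{enumerate}

The contributions are the following.
\begin{enumerate}[I)]
\item \emph{A weaker condition.} The new LMIs need no matching condition, no structured Lyapunov matrix and no preselected scalars. Their lowest level already contains \cite[Theorem~1]{msw}, up to an arbitrarily small increase of the attenuation level (Proposition~\ref{p:old}). Neither the state nor the input has to be bounded.
\item \emph{A converse.} For $C^1$ nonlinearities with tight slope bounds, the hierarchy gives the exact infimum of the levels at which any estimator satisfies the quadratic dissipation inequality~\eqref{diss} (Theorems~\ref{t1} and~\ref{t2}). We do not claim necessity for the $\mathcal H_\infty$ bound alone.
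\item \emph{An infinite gap.} For one explicit plant, every positive level is attained. On that plant the FAUIO of~\cite{msw} fails for all gains, and the stability LMI of~\cite{ultra} is infeasible at every order (Section~\ref{s:gap}).
\end{enumerate}

Section~\ref{s:pre} collects the tools. Section~\ref{s:main} treats systems with faults only, and Section~\ref{s:noise} adds disturbances. Section~\ref{s:ex} contains two examples, and Section~\ref{s:end} concludes.

\medskip
\noindent\textbf{Notations:}
\begin{itemize}
\item $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_{\mathcal L_2}$ are the Euclidean, spectral and $\mathcal L_2[0,\infty)$ norms.
\item $(x,y)$ is a stacked column vector, and $e_0=e(0)$.
\item $\I$ and $\Oo$ are identity and zero matrices, $A^\dagger$ is the Moore--Penrose inverse, and $\He(A)=A+A^\top$.
\item AC means locally absolutely continuous. Differential equations are understood in the sense of Carath\'eodory, and relations involving derivatives hold almost everywhere.
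\end{itemize}

\section{Preliminaries}\label{s:pre}

\begin{lem}[\cite{zb}]\label{l:slope}
Let $g(x)=(g_1(H_1x),\dots,g_m(H_mx))$, where $H_i\in\R^{\bar n\times n}$ and each $g_i$ is globally Lipschitz. For $\theta=(\theta_1,\dots,\theta_m)\in\R^{m\bar n}$, let $H(\theta)$ have the rows $\theta_i^\top H_i$. Then there is a compact box $\Theta$ such that
\begin{equation}\label{slope}
\forall x,x'\ \ \exists\theta\in\Theta:\qquad g(x)-g(x')=H(\theta)(x-x').
\end{equation}
\end{lem}

From now on, $H(\cdot)$ and $\Theta$ are fixed, and a map satisfying~\eqref{slope} is called \emph{admissible}. A family $\mathcal G$ of admissible $C^1$ maps is \emph{tight} if every $H(\theta)$, $\theta\in\Theta$, is a limit of Jacobian matrices of members of $\mathcal G$. The linear maps $H(\theta)x$ always form a tight family. A single map may also do so, such as $\sin$ for $\Theta=[-1,1]$.

Dividing each side of $\Theta$ into $2^\ell$ equal parts gives the \emph{cells of level} $\ell$. The next lemma is a uniform version of Finsler's lemma~\cite{boyd}.

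\begin{lem}\label{l:finsler}
Let $\Sigma(\theta)=\Sigma(\theta)^\top$ and $R(\theta)$ be affine in $\theta$. The following are equivalent.
\begin{enumerate}[(a)]
\item At some level, each cell $\mathcal Q$ has a matrix $Y_{\mathcal Q}$ with $\Sigma(\theta)+\He(Y_{\mathcal Q}R(\theta))<0$ at its vertices.
\item $z^\top\Sigma(\theta)z<0$ whenever $\theta\in\Theta$, $z\ne0$ and $R(\theta)z=0$.
\item For some $\kappa>0$, $\Sigma(\theta)-\kappa R(\theta)^\top R(\theta)<0$ on $\Theta$.
\end{enumerate}
\end{lem}
\begin{proof}
By convexity, the inequality in (a) holds on the whole cell, which gives (b). If (c) fails, there are $\theta_j$ and unit vectors $z_j$ with $z_j^\top\Sigma(\theta_j)z_j\ge j|R(\theta_j)z_j|^2$, and a limit point contradicts (b). If (c) holds, take $Y_{\mathcal Q}=-\frac\kappa2R(\theta_{\mathcal Q})^\top$, where $\theta_{\mathcal Q}$ is the centre of $\mathcal Q$. Compactness and uniform continuity give (a) for large $\ell$.
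\end{proof}

The following is the finite form of the Kirszbraun--Minty theorem~\cite{kirszbraun,minty}, with its classical proof.

\begin{lem}\label{l:ext}
Let $q(a,b)$ be a quadratic form with $q(0,b)>0$ for $b\ne0$ and $\min_bq(a,b)\le0$ for all $a$. Let finitely many points $X_j=(a_j,b_j)$ satisfy $q(X_i-X_j)\le0$ for all $i,j$. Then, for each $a$, the function $b\mapsto\max_jq(X_j-(a,b))$ has a unique minimiser, and its minimum is nonpositive.
\end{lem}
\begin{proof}
The function is strictly convex and coercive. At its minimiser $b$, a convex combination of the gradients of the active terms vanishes. Call the weights $t_j$, and put $\Xi=(a,b)$ and $\bar X=\sum t_jX_j$. By linearity, the gradient of $q$ in its second argument vanishes at $\bar X-\Xi$. Hence $q(\bar X-\Xi)\le0$, and the minimum equals
\[
\sum_jt_jq(X_j-\Xi)=q(\bar X-\Xi)+\frac12\sum_{i,j}t_it_jq(X_i-X_j)\le0.\qedhere
\]
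\end{proof}

The last lemma concerns a scalar filter whose output $r$ tracks a signal $\delta$ corrupted by $\eta$. It uses
\[
\rho(\zeta)=\zeta+|\zeta|^{1/2}\operatorname{sign}\zeta .
\]
The square-root term comes from Levant's differentiator~\cite{levant}, and dynamically updated gains appear in~\cite{praly}. What we need here is an estimate in which the speed $\bar v$ of the signal does not appear.

\begin{lem}\label{l:filter}
For all $c\ge1$ and $\gamma>0$ there is $\beta_0$ with the following property. Let $\beta\ge\beta_0$. On an interval starting at $0$, let the vector $\psi$ and the scalars $\delta,\zeta,\sigma$ be AC, let $\bar v\ge0$ be locally integrable, and let $\eta,b$ be measurable. Put $r=\rho(\zeta)$ and suppose that
\begin{gather}
\dot\sigma=\beta^{-1}-(1+\bar v)\sigma,\qquad\sigma(0)=\beta^{-1},\qquad\sigma\dot\zeta=\delta+\eta-r,\notag\\
|\delta|\le c|\psi|,\qquad|\dot\delta|\le c(\bar v+b),\qquad|\psi|+|\dot\psi|+|\eta|+|r|\le cb.\label{fhyp}
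\end{gather}
Then there is an AC function $U$ such that
\[
0\le U\le\gamma(|\psi|^2+r^2),\qquad\dot U\le\eta^2-(r-\delta)^2+\gamma b^2.
\]
\end{lem}
\begin{proof}
We have $0<\sigma\le\beta^{-1}$, $\dot\sigma\le\beta^{-1}-\bar v\sigma$ and $|\zeta|\le\min(|r|,r^2)$. The primitive $\Omega(\zeta)=\int_0^\zeta\rho$ satisfies $\zeta^2/2\le\Omega(\zeta)\le r^2$. Fix $K\ge1$, let $\bar\zeta$ be the projection of $\zeta$ onto $[-K|\psi|^2,K|\psi|^2]$, and define the AC functions
\[
Z=\Omega(\zeta)-\delta\bar\zeta+(cK+c^2/2)|\psi|^2,\qquad U=2\sigma Z.
\]
Write $c_K$ for constants depending only on $c$ and $K$. Since $|\delta\bar\zeta|\le\zeta^2/2+c^2|\psi|^2/2$,
\begin{equation}\label{Z}
c|\bar\zeta|\le cK|\psi|^2\le Z\le c_K(|\psi|^2+r^2).
\end{equation}
Differentiation gives
\[
\tfrac12\dot U=(r-\delta)(\delta+\eta-r)+\big[\dot\sigma Z-\sigma\dot\delta\bar\zeta\big]
+\sigma\delta(\dot\zeta-\dot{\bar\zeta})+\sigma(2cK+c^2)\psi^\top\dot\psi .
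\]
The first term is at most $\frac12\eta^2-\frac12(r-\delta)^2$, and the last is at most $c_Kb^2/\beta$. By~\eqref{Z}, the bracket is at most
\[
\sigma\bar v\,(c|\bar\zeta|-Z)+(Z+cb|r|)/\beta\le c_Kb^2/\beta .
\]
The third term vanishes almost everywhere on $\{\zeta=\bar\zeta\}$. Elsewhere, $\bar\zeta=\pm K|\psi|^2$ and $K|\psi|^2\le\min(|r|,r^2)$, so that
\[
|\sigma\delta\dot\zeta|\le\frac{c|r|}{\sqrt K}|\delta+\eta-r|\le\frac{c^4b^2}{\sqrt K},\qquad
|\sigma\delta\dot{\bar\zeta}|\le\frac{2cK|\psi|^2|\dot\psi|}{\beta}\le\frac{2c^3b^2}\beta .
\]
Both claims follow by choosing first $K$ and then $\beta_0$ large.
\end{proof}

\section{A FAUIO with nonlinear correction}\label{s:main}

\subsection{Stating the problem}

Consider the system
\begin{equation}\label{plant}
\dot x=Ax+Bu+Gg(x)+E_ff_a,\qquad y=Cx+D_ff_s+d,
\end{equation}
with state $x\in\R^n$, output $y\in\R^p$, known input $u$, actuator fault $f_a\in\R^{a_1}$ and sensor fault $f_s\in\R^{a_2}$. The signal $d$ is sensor noise. Setting $d=0$ gives the model of~\cite[Section~3]{msw}.

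\begin{assum}\label{a1}
The known map $g$ is admissible, and $D_f$ has full column rank.
\end{assum}
\begin{assum}\label{a2}
The input $u$ is locally integrable and $f_s$ is measurable. The signals $f_a$ and $d$ are AC with locally square integrable derivatives.
\end{assum}

An \emph{estimator} is any rule that maps an initial estimate and the signals $(u,y)$ to a measurable estimate $(\hat x,\hat f_s,\hat f_a)$ starting at that initial estimate. It need not be finite-dimensional or causal. Put
\[
e=(e_x,e_s,e_a)=(x-\hat x,\ f_s-\hat f_s,\ f_a-\hat f_a),\qquad w=\dot f_a,\qquad z=(e,w).
\]
The objective of~\cite{msw} is the $\mathcal H_\infty$ criterion
\begin{equation}\label{hinf}
\|e\|_{\mathcal L_2}^2\le\nu|e_0|^2+\mu\|w\|_{\mathcal L_2}^2\qquad(d=0).
\end{equation}
It is derived there from $\dot V+|e|^2\le\mu|w|^2$, where $V(e)=e^\top Pe$ and $P>0$. We use an integral form of this inequality, which makes sense for every estimator: for all trajectories, all initial estimates and all $T\ge0$,
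\begin{equation}\label{diss}
V(e(T))+\int_0^T|e|^2\,dt\le V(e_0)+\varepsilon|e_0|^2+\int_0^T\big(\mu|w|^2+\lambda|d|^2+\lambda|\dot d|^2\big)\,dt .
\end{equation}
Here $\varepsilon>0$ is small, while $\lambda$ only has to be finite. Clearly \eqref{diss} implies \eqref{hinf} with $\nu=\|P\|+\varepsilon$.

Choose $S\in\R^{(p-a_2)\times p}$ with $\ker S=\im D_f$, and $\Gamma$ with $\Gamma D_f=\I$. The matrix $\Pi=\I-D_f\Gamma$ vanishes on $\ker S$, so $\Pi=S'S$ for some $S'$. Define
\begin{gather*}
\chi=(x,\ f_s-\Gamma y,\ f_a),\qquad\varphi(\chi)=Ax+Gg(x)+E_ff_a,\\
L=\begin{bmatrix}\I\\-\Gamma C\\\Oo\end{bmatrix},\quad
\cE=\begin{bmatrix}\Oo\\\Oo\\\I\end{bmatrix},\quad
\cC=\begin{bmatrix}C&D_f&\Oo\end{bmatrix},\quad
A_\theta=\begin{bmatrix}A+GH(\theta)&\Oo&E_f\end{bmatrix}.
\end{gather*}
Since $f_s-\Gamma y=-\Gamma(Cx+d)$, the vector $\chi$ is AC even when $f_s$ jumps, and
\begin{equation}\label{chi}
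\dot\chi=L(\varphi(\chi)+Bu)+\cE w-(0,\Gamma\dot d,0),\qquad\Pi y=\cC\chi+\cD_1w+d .
\end{equation}
In this section $\cD_1$, and the matrix $\cD_2$ below, are zero. They are carried along for Section~\ref{s:noise}.

\subsection{LMI condition and observer structure}

Define
\[
M(\theta)=\begin{bmatrix}LA_\theta&\cE\end{bmatrix},\quad
R(\theta)=\begin{bmatrix}\cC&\cD_1\\SCA_\theta&\cD_2\end{bmatrix},\quad
\Sigma(\theta)=\begin{bmatrix}\He(PLA_\theta)+\I&P\cE\\\cE^\top P&-\mu\I\end{bmatrix}.
\]
Thus $z^\top\Sigma(\theta)z=2e^\top PM(\theta)z+|e|^2-\mu|w|^2$. The two blocks of $R(\theta)z$ are the errors in the predicted output and in the predicted derivative of $Sy$. The \emph{LMI of level} $\ell$, in the variables $P>0$, $\mu>0$ and $Y_{\mathcal Q}$, is
\begin{equation}\label{lmi}
\Sigma(\theta)+\He\big(Y_{\mathcal Q}R(\theta)\big)<0
\quad\text{for every cell $\mathcal Q$ of level $\ell$ and every vertex $\theta$ of $\mathcal Q$.}
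\end{equation}
Let $\mu_\ell\in[0,\infty]$ be the infimum of the feasible $\mu$. The cells are nested, so $\mu_\ell$ is nonincreasing. Denote its limit by $\mu_\infty$.

Suppose that \eqref{lmi} holds. By Lemma~\ref{l:finsler} and compactness, there are $\kappa,\tau>0$ and $0<\alpha\le\mu/3$ such that
\begin{equation}\label{margin}
\Sigma-\kappa R^\top R+\tau M^\top M+4\alpha\I\le0\ \text{ on }\Theta,\qquad\tau(1+3\alpha)\I\le P^2 .
\end{equation}
Let $Q$ be the symmetric matrix of the quadratic form
\[
q(z,k,s)=2e^\top Pk+\tau|k|^2+|e|^2-\mu|w|^2+3\alpha|z|^2-\kappa|s|^2 .
\]
For a given estimate $\hat\chi$, consider the following known functions of a hypothetical $z=(e,w)$:
\begin{align*}
\cM(z)&=L\big(\varphi(\hat\chi+e)-\varphi(\hat\chi)\big)+\cE w,\\
\cR(z)&=\Big(\cC e+\cD_1w,\ SC\big(\varphi(\hat\chi+e)-\varphi(\hat\chi)\big)+\cD_2w\Big),\\
X(z)&=(z,\cM(z),\cR(z)).
\end{align*}
By~\eqref{slope}, for any $z,z'$ there is one $\theta\in\Theta$ for which the increments of $\cM$ and $\cR$ are $M(\theta)(z-z')$ and $R(\theta)(z-z')$. Hence $X$ has a Lipschitz constant $c_0$ independent of $g$ and $\hat\chi$. Moreover $X(0)=0$, and \eqref{margin} gives
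\begin{equation}\label{pair}
q\big(X(z)-X(z')\big)\le-\alpha|z-z'|^2 .
\end{equation}
Put
\[
c_1=\sqrt{1+\kappa/\tau},\quad
\varrho_1=\frac{2\|Q\|c_0c_1}\alpha,\quad
c_2=2\|Q\|c_0(c_0\varrho_1+c_1),\quad
\varrho_2=\frac{\min(\kappa,\alpha/c_0^2)}{2c_2}.
\]
Fix a finite subset $\mathcal N$ of the ball $|z|\le\varrho_1$ that contains $0$ and comes within $\varrho_2$ of every point of the ball. The correction term for an innovation $s$ is
\begin{equation}\label{k}
k(\hat\chi,s)=\argmin_k\ \max_{z\in|s|\mathcal N}\ q\big(X(z)-(0,k,s)\big).
\end{equation}
The objective is $\tau|k|^2$ plus a maximum of affine functions of $k$. So \eqref{k} is a convex quadratic program, and it uses a fixed number of evaluations of $g$.

\begin{lem}\label{l:k}
The map $k$ is well defined and continuous, and $|k(\hat\chi,s)|\le\sqrt{\kappa/\tau}\,|s|$. For all $\hat\chi$, $s$ and $z$,
\begin{equation}\label{key}
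2e^\top P\big(\cM(z)-k(\hat\chi,s)\big)+|e|^2-\mu|w|^2\le-2\alpha|z|^2+2\kappa|\cR(z)-s|^2 .
\end{equation}
\end{lem}
\begin{proof}
By the choice of $\alpha$ and $\tau$,
\[
\min_kq(z,k,s)=-|Pe|^2/\tau+(1+3\alpha)|e|^2-(\mu-3\alpha)|w|^2-\kappa|s|^2\le0 .
\]
Together with~\eqref{pair}, this allows us to apply Lemma~\ref{l:ext}. So the minimiser $k$ is unique. With $\Xi=(0,k,s)$, the function $\Phi(z)=q(X(z)-\Xi)$ is nonpositive on $|s|\mathcal N$. At $z=0$ this reads $q(\Xi)=\tau|k|^2-\kappa|s|^2\le0$, which bounds $k$ and gives $|\Xi|\le c_1|s|$. A unique and locally bounded minimiser of a jointly continuous function is continuous.

Expanding $\Phi$ and using \eqref{pair} with $z'=0$, we get
\[
\Phi(z)\le-\alpha|z|^2+2\|Q\|c_0c_1|z||s| .
\]
Thus $\Phi(z)\le0$ for $|z|\ge\varrho_1|s|$. On the ball $|z|\le\varrho_1|s|$, the function $\Phi$ has Lipschitz constant $c_2|s|$, and each point lies within $\varrho_2|s|$ of $|s|\mathcal N$. Therefore, for every $z$,
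\[
\Phi(z)\le c_2\varrho_2|s|^2\le2c_2\varrho_2\big(|\cR(z)-s|^2+c_0^2|z|^2\big)\le\kappa|\cR(z)-s|^2+\alpha|z|^2 .
\]
Dropping the term $\tau|\cM(z)-k|^2$ from $\Phi$ gives~\eqref{key}.
\end{proof}

The proposed observer is
\begin{equation}\label{obs}
\begin{aligned}
\dot{\hat\chi}&=Lv+k\big(\hat\chi,(\tilde y,r)\big),&v&=\varphi(\hat\chi)+Bu,&\tilde y&=\Pi y-\cC\hat\chi,\\
\dot\xi&=SCv+r-\dot\sigma\zeta,&\zeta&=(Sy-\xi)/\sigma,&r&=\rho(\zeta),\\
\dot\sigma&=\beta^{-1}-(1+|v|)\sigma,&\sigma(0)&=\beta^{-1},&\xi(0)&=Sy(0),
\end{aligned}
\end{equation}
where $\rho$ acts componentwise and $1/\sigma$ is the learning rate. The estimates are $(\hat x,\hat f_s,\hat f_a)=\hat\chi+(0,\Gamma y,0)$, so that $e=\chi-\hat\chi$. The observer has $n+a_1+p+1$ states and does not use $\dot y$. Its right-hand side is continuous in the state for $\sigma>0$, so solutions exist. They need not be unique, and our statements apply to all of them.

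We can now state the main result.

\begin{thm}\label{t1}
Consider system~\eqref{plant} under Assumptions~\ref{a1} and~\ref{a2}.
\begin{enumerate}[(i)]
\item Suppose that \eqref{lmi} holds at some level for $P>0$ and $\mu>0$. Then there is $\lambda>0$ such that, for each $\varepsilon>0$ and all sufficiently large $\beta$, every maximal solution of~\eqref{obs} is defined on $[0,\infty)$ and satisfies \eqref{diss}, hence also \eqref{hinf}. Neither $\lambda$ nor the threshold for $\beta$ depends on $g$, the signals or the initial conditions. Moreover, $e(t)\to0$ if $w,d,\dot d\in\mathcal L_2$, and the convergence is exponential if $w$ and $d$ vanish.
\item Let $\mathcal G$ be a tight family, and let $P>0$ and $\mu,\lambda>0$. Suppose that, for each $g\in\mathcal G$ and each $\varepsilon>0$, some estimator satisfies~\eqref{diss}. Then, for every $\mu'>\mu$, \eqref{lmi} holds at some level with $\mu'$ and a multiple of $P$.
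\end{enumerate}
In particular, $\mu_\infty$ is the infimum of the $\mu$ for which the hypothesis of (ii) can be met.
\end{thm}

\begin{proof}
(i) Along a solution, put
\[
\delta=SC\big(\varphi(\chi)-\varphi(\hat\chi)\big),\quad\tilde r=r-\delta,\quad s=(\tilde y,r),\quad
b^2=|z|^2+|\tilde r|^2+|d|^2+|\dot d|^2,
\]
with $b\ge0$. Equations \eqref{chi} and \eqref{obs}, together with the derivative of $\sigma\zeta=Sy-\xi$, give
\begin{equation}\label{err}
\dot e=\cM(z)-k-(0,\Gamma\dot d,0),\qquad\sigma\dot\zeta=\delta+S\dot d-r,\qquad\cR(z)-s=-(d,\tilde r).
\end{equation}
Below, $c$ denotes constants independent of $\varepsilon$, $\beta$, $g$ and the solution. We have $|\delta|\le c|e|$, and hence $|r|,|s|\le cb$. By Lemma~\ref{l:k}, $|k|,|\dot e|\le cb$. It follows that $|\dot{\hat\chi}|$ and $|\dot\chi|=|\dot{\hat\chi}+\dot e|$ are at most $c(|v|+b)$. Since $\varphi$ is Lipschitz, $\delta$ is AC and $|\dot\delta|\le c(|v|+b)$.

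So each component of the filter satisfies~\eqref{fhyp} with $\psi=e$ and $\bar v=|v|$. Given $\gamma>0$, apply Lemma~\ref{l:filter} with $\gamma/p$ and add over the components. For large $\beta$ we obtain $U$ with
\[
0\le U\le\gamma(|e|^2+|r|^2),\qquad\dot U\le|S\dot d|^2-|\tilde r|^2+\gamma b^2 .
\]
From \eqref{key}, \eqref{err} and Young's inequality,
\[
\dot V+|e|^2-\mu|w|^2\le-\alpha|z|^2+2\kappa|\tilde r|^2+c(|d|^2+|\dot d|^2).
\]
Set $W=V+(2\kappa+\alpha)U$, and choose $\gamma$ with $(2\kappa+\alpha)\gamma\le\min(\alpha/2,\varepsilon)$. Then, for some $\lambda$ independent of $\varepsilon$,
\begin{equation}\label{W}
\dot W+|e|^2\le-\frac\alpha2b^2+\mu|w|^2+\lambda(|d|^2+|\dot d|^2).
\end{equation}
We have $W\ge V$. Also $W(0)\le V(e_0)+\varepsilon|e_0|^2$, because $r(0)=0$. Integration gives \eqref{diss} on the interval of existence.

Suppose that this interval is bounded. Then $e$ is bounded by~\eqref{diss}, so $\hat\chi$ is bounded and $v$ is integrable. Hence $\sigma$ stays away from zero. Since $\sigma\frac{d}{dt}|\zeta_i|\le|\delta+S\dot d|$, the vectors $\zeta$ and $\xi$ are bounded too. The solution can therefore be continued, which contradicts maximality.

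Finally, $W\le cb^2$, so \eqref{W} gives $\dot W\le-W/c+\mu|w|^2+\lambda(|d|^2+|\dot d|^2)$. Both convergence statements follow.

\medskip
(ii) Fix $g\in\mathcal G$ and $x_*\in\R^n$, and let $J$ be the Jacobian of $g$ at $x_*$. Write $M_J,R_J,\Sigma_J$ for the matrices above with $J$ in place of $H(\theta)$. Let $x^*(t)$ be the trajectory from $x_*$ with $u$, $f_a$, $f_s$ and $d$ all zero, and put $\chi^*=(x^*,0,0)$. Initialise the estimator at $\chi^*(0)$. For this trajectory the right-hand side of~\eqref{diss} is zero, so the estimate equals $\chi^*(t)$ for all $t$.

Given $z_0=(\bar e_0,w_0)$ and $h>0$, let $e^h$ solve
\begin{equation}\label{pert}
\dot e^h=L\big(\varphi(\chi^*+e^h)-\varphi(\chi^*)\big)+h\cE w_0,\qquad e^h(0)=h\bar e_0 .
\end{equation}
Then $(x,f_s,f_a)=\chi^*+e^h$ and $d=-\cC e^h$ form a trajectory of~\eqref{plant} with $w=hw_0$. Its input and output are those of the first trajectory, so its estimation error is $e^h$, whatever $\varepsilon$ is. We insert it into~\eqref{diss} and let $\varepsilon\to0$.

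As $h\to0$, the function $e^h/h$ converges in $C^1[0,T]$ to the solution $\bar e$ of the variational equation. This solution has $\bar e(0)=\bar e_0$ and $\dot{\bar e}(0)=M_Jz_0$. Dividing by $h^2$, we obtain
\[
V(\bar e(T))-V(\bar e_0)+\int_0^T|\bar e|^2dt\le\mu T|w_0|^2+\lambda\int_0^T\big(|\cC\bar e|^2+|\cC\dot{\bar e}|^2\big)dt .
\]
Now divide by $T$ and let $T\to0$. Since $\cC L=\Pi C=S'SC$ and $\cC\cE=\Oo$,
\begin{equation}\label{nec}
z_0^\top\Sigma_Jz_0\le\lambda(1+\|S'\|^2)\,|R_Jz_0|^2 .
\end{equation}
By tightness and continuity, \eqref{nec} holds with $J=H(\theta)$ for every $\theta\in\Theta$. So $z^\top\Sigma(\theta)z\le0$ on $\ker R(\theta)$.

Choose $h>0$ with $(1+h)\mu<\mu'$, and let $\Sigma'$ be formed with $(1+h)P$ and $\mu'$. Then
\begin{equation}\label{scale}
z^\top\Sigma'(\theta)z=(1+h)z^\top\Sigma(\theta)z-h|e|^2-\big(\mu'-(1+h)\mu\big)|w|^2 .
\end{equation}
This is negative for nonzero $z\in\ker R(\theta)$, and Lemma~\ref{l:finsler} completes the proof.
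\end{proof}

The observer parameters are computed in this order:
\begin{enumerate}
\item Minimise $\mu$ subject to~\eqref{lmi}, increasing $\ell$ if necessary.
\item Choose $\kappa,\alpha,\tau$ as in~\eqref{margin}, and then the set $\mathcal N$.
\item Choose $\beta$ from Lemma~\ref{l:filter}, and run \eqref{obs} with the correction~\eqref{k}.
\end{enumerate}
The order of the observer does not depend on $\ell$. However, the number of cells and the size of $\mathcal N$ can grow exponentially with the dimensions.

\subsection{Comparison with the earlier LMI}

\begin{prop}\label{p:old}
For $d=0$, every FAUIO of the form \cite[(9), (10), (14)]{msw} has the error dynamics
\begin{equation}\label{const}
\dot e=\cM(z)-\Lambda\cR(z)
\end{equation}
with a constant matrix $\Lambda$. Suppose that its inequality \cite[(30)]{msw}, which \cite[Theorem~1]{msw} serves to enforce, holds for all slopes in $\Theta$ with some $P>0$ and $\mu>0$. Then $\mu_0\le\mu$.
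\end{prop}
\begin{proof}
Let $L_1,F,\mathcal K,L_2,\beta$ be the parameters of that observer, and put $\bar C=[C\ \ D_f]$ and $\Delta=\varphi(\chi)-\varphi(\hat\chi)$. By \cite[(18), (19)]{msw},
\[
(\dot e_x,\dot e_s)=L_1\Delta-\mathcal K\tilde y,\qquad\dot e_a=w-\beta L_2(\tilde y+\dot{\tilde y}),\qquad\tilde y=\cC e .
\]
The constraint \cite[(10)]{msw} says that $L_1=\left[\begin{smallmatrix}\I\\\Oo\end{smallmatrix}\right]-FC$ and $FD_f=\left[\begin{smallmatrix}\Oo\\\I\end{smallmatrix}\right]$. Hence $F=\left[\begin{smallmatrix}\Oo\\\Gamma\end{smallmatrix}\right]+F'S$ for some $F'$, and
\begin{equation}\label{L1}
L_1=\begin{bmatrix}\I\\-\Gamma C\end{bmatrix}-F'SC,\qquad\bar CL_1=(S'-\bar CF')SC .
\end{equation}
In particular, $\dot{\tilde y}=\bar CL_1\Delta-\bar C\mathcal K\tilde y$ is a linear function of $\cR(z)=(\tilde y,SC\Delta)$. This proves~\eqref{const}.

The assumed inequality now reads $\Sigma(\theta)+\He(YR(\theta))\le0$ with $Y=-\left[\begin{smallmatrix}P\Lambda\\\Oo\end{smallmatrix}\right]$. Let $\mu'>\mu$. By~\eqref{scale}, $(1+h)P$, $\mu'$ and $(1+h)Y$ solve the LMI of level $0$ for small $h>0$.
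\end{proof}

Sensor noise only adds to \eqref{const} terms that are linear in $d$ and $\dot d$. After the same scaling, such a FAUIO therefore satisfies \eqref{diss} with a finite $\lambda$, so it is among the estimators covered by Theorem~\ref{t1}(ii).

The LMI of \cite[Theorem~1]{msw} also contains a matching condition. The lower diagonal block of \cite[(35)]{msw} forces $\bar CL_1E_f$ to have full column rank. By~\eqref{L1}, this implies $\operatorname{rank}(SCE_f)=a_1$. The example in Section~\ref{s:gap} has $SCE_f=\Oo$.

\section{Extension to disturbance-affected systems}\label{s:noise}

\subsection{Stating the problem}

Consider now
\begin{equation}\label{plant2}
\dot x=Ax+Bu+Gg(x)+E_ff_a+E\omega,\qquad y=Cx+D_ff_s+D\omega+d .
\end{equation}
\begin{assum}\label{a3}
The disturbance $\omega$ is AC with a locally square integrable derivative.
\end{assum}
We put $w=(\omega,\dot\omega,\dot f_a)$, so that \eqref{hinf} becomes the criterion \cite[(66)]{msw}. In~\eqref{diss}, the term $\varepsilon|e_0|^2$ is replaced by $\varepsilon(|e_0|^2+|\omega(0)|^2)$.

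The filter cannot track $\dot\omega$, which is only square integrable. To avoid losing attenuation level, we choose $S$ and $\Gamma$ more carefully. After row operations on $S$, we may assume that
\[
SD=\begin{bmatrix}D_*\\\Oo\end{bmatrix},\qquad D_*D_*^\top=\I,
\]
where either block may be empty. Take $\Gamma=D_f^\dagger\big(\I-D(SD)^\top S\big)$. Then $\Gamma D_f=\I$ and $\Gamma D=D_f^\dagger D(\I-D_*^\top D_*)$, so
\begin{equation}\label{orth}
\Gamma DD_*^\top=\Oo .
\end{equation}

\subsection{LMI synthesis}

Define $\cE,\cD_1,\cD_2$ by
\begin{equation}\label{data}
\cE w=LE\omega+(0,-\Gamma D\dot\omega,\dot f_a),\qquad\cD_1w=D\omega,\qquad\cD_2w=SCE\omega+SD\dot\omega .
\end{equation}
Then \eqref{chi} holds for system~\eqref{plant2}. The LMI~\eqref{lmi}, the correction~\eqref{k} and the observer~\eqref{obs} keep their form. Lemma~\ref{l:k} remains valid, since its proof did not use the values of these three matrices.

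\begin{thm}\label{t2}
Consider system~\eqref{plant2} under Assumptions~\ref{a1}--\ref{a3}, with the data~\eqref{data} and the modified inequality~\eqref{diss}. All assertions of Theorem~\ref{t1} on existence, convergence and \eqref{diss} remain true, including the converse for tight families. If \eqref{lmi} is feasible for $\mu$, then for small $\varepsilon>0$ the observer designed for $\mu-\varepsilon$ satisfies \eqref{hinf} with level $\mu$.
\end{thm}

\begin{proof}
\emph{Sufficiency.} Put $\delta=SC(\varphi(\chi)-\varphi(\hat\chi)+E\omega)$, and define $\tilde r,s,b$ as before. The first equation of \eqref{err} is unchanged, and
\[
\sigma\dot\zeta=\delta+SD\dot\omega+S\dot d-r .
\]
Split $\tilde r=(\tilde r_1,\tilde r_2)$ and $S\dot d=(\eta_1,\eta_2)$ according to the blocks of $SD$. The bounds~\eqref{fhyp} follow as before, now with $\psi=(e,\omega)$. For large $\beta$, Lemma~\ref{l:filter} gives functions with $0\le U_1,U_2\le\gamma(|\psi|^2+|r|^2)$ and
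\[
\dot U_1\le|D_*\dot\omega+\eta_1|^2-|\tilde r_1|^2+\gamma b^2,\qquad
\dot U_2\le|\eta_2|^2-|\tilde r_2|^2+\gamma b^2 .
\]

We apply \eqref{key} to a fictitious disturbance that accounts for $\tilde r_1$. Let
\[
w'=\big(\omega,\ \dot\omega+D_*^\top(\tilde r_1-D_*\dot\omega),\ \dot f_a\big),\qquad z'=(e,w').
\]
By~\eqref{orth}, $\cM(z')=\cM(z)$. Since $D_*D_*^\top=\I$,
\[
\cR(z')-s=-(d,0,\tilde r_2),\qquad|w'|^2=|w|^2+|\tilde r_1|^2-|D_*\dot\omega|^2 .
\]
Hence \eqref{key} at $z'$ and Young's inequality give
\[
\dot V+|e|^2\le-\alpha|e|^2+(\mu-2\alpha)\big(|w|^2+|\tilde r_1|^2-|D_*\dot\omega|^2\big)+2\kappa|\tilde r_2|^2+c(|d|^2+|\dot d|^2).
\]
Set $W=V+(\mu-\frac32\alpha)U_1+(2\kappa+\alpha)U_2$. Use
\[
(\mu-\tfrac32\alpha)|D_*\dot\omega+\eta_1|^2\le(\mu-\alpha)|D_*\dot\omega|^2+c|\dot d|^2
\]
and $|D_*\dot\omega|\le|w|$ to obtain
\[
\dot W+|e|^2\le\mu|w|^2-\alpha|z|^2-\frac\alpha2|\tilde r|^2+c(|d|^2+|\dot d|^2)+(\mu+2\kappa)\gamma b^2 .
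\]
Choose $\gamma$ with $(\mu+2\kappa)\gamma\le\min(\alpha/4,\varepsilon)$. Then \eqref{W} holds with $\alpha/4$ in place of $\alpha/2$, and $W(0)\le V(e_0)+\varepsilon(|e_0|^2+|\omega(0)|^2)$. The rest of the proof of Theorem~\ref{t1}(i) applies, with $SD\dot\omega+S\dot d$ in place of $S\dot d$.

Since \eqref{lmi} is strict, it also holds with $\mu-\varepsilon$ for small $\varepsilon$. For $w\in\mathcal L_2$ we have $|\omega(0)|^2=-2\int_0^\infty\omega^\top\dot\omega\,dt\le\|w\|_{\mathcal L_2}^2$. So \eqref{diss} at level $\mu-\varepsilon$ implies \eqref{hinf} at level $\mu$.

\emph{Necessity.} Write $w_0=(\omega^0,\omega^1,w_a)$. In~\eqref{pert}, replace $w_0$ by $(\omega^0+t\omega^1,\omega^1,w_a)$. Take $\omega=h(\omega^0+t\omega^1)$ and $d=-\cC e^h-D\omega$, so that the output is again that of the unperturbed trajectory. As $h\to0$, the vector $-d(0)/h$ equals the first block of $R_Jz_0$. The vector $-\dot d(0)/h$ tends to $\cC M_Jz_0+D\omega^1$, which is $S'$ times the second block. Thus \eqref{nec} holds, and the proof ends as before.
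\end{proof}

\section{Evaluating the observer performance}\label{s:ex}

Both examples are treated analytically, through Lemma~\ref{l:finsler}(b).

\subsection{A plant with actuator and sensor faults on which constant gains fail}\label{s:gap}

For $i=1,\dots,4$, let $\phi_i=i\pi/4$, $\mathbf p_i=(\cos\phi_i,\sin\phi_i)$ and $\mathbf q_i=(-\sin\phi_i,\cos\phi_i)$. With $x^{\rm I}\in\R^4$ and $x^{\rm II}\in\R^2$, consider
\begin{equation}\label{ex}
\dot x^{\rm I}_i=-x^{\rm I}_i+\mathbf p_i^\top x^{\rm II}+2\sin(\mathbf q_i^\top x^{\rm II}),\qquad
\dot x^{\rm II}=u+f_a,\qquad y=(x^{\rm I},\ x^{\rm II}_1+f_s).
\end{equation}
Here a planar position is read by four nonlinear sensors with lag and by one faulty linear sensor. We take $\Theta=[-2,2]^4$ and $S=[\I_4\ \ 0]$.

\begin{prop}\label{p:gap}
For system~\eqref{ex}, $\mu_\infty=0$. On the other hand, no observer with error dynamics~\eqref{const} satisfies \eqref{hinf} for any finite $\nu$ and $\mu$. This includes every FAUIO of~\cite{msw}.
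\end{prop}
\begin{proof}
Let $\mathbf K(\theta)$ be the $4\times2$ matrix with rows $(\mathbf p_i+\theta_i\mathbf q_i)^\top$. Every nonzero $\mathbf v\in\R^2$ makes an angle of at most $\pi/8$ with some $\pm\mathbf p_i$. Since $\tan(\pi/8)<1/2$, we then have $2|\mathbf q_i^\top\mathbf v|<|\mathbf p_i^\top\mathbf v|$. So $\mathbf K(\theta)$ is injective on $\Theta$.

If $R(\theta)z=0$, then $e^{\rm I}=0$, $e_s=-e^{\rm II}_1$ and $\mathbf K(\theta)e^{\rm II}=0$. Only $e_a$ and $w$ can therefore be nonzero. For $0<h<\sqrt\mu$, take the positive definite form
\[
V=|e^{\rm I}|^2+e_s^2+\frac2h|e^{\rm II}|^2-2e_a^\top e^{\rm II}+h|e_a|^2 .
\]
On the kernel, $z^\top\Sigma(\theta)z=-|e_a|^2+2he_a^\top w-\mu|w|^2$, which is negative definite. Hence $\mu_\infty=0$.

For the second claim, note that the $2\times2$ minors of $\mathbf K(\theta)$ are
\[
(1+\theta_i\theta_j)\sin(\phi_j-\phi_i)+(\theta_j-\theta_i)\cos(\phi_j-\phi_i),\qquad i<j .
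\]
Let $\Theta_6$ consist of the six interior points of $\Theta$ with two entries $\sqrt3$ and two entries $-\sqrt3$. Over $\Theta_6$, the mean of $\theta_i$ is $0$ and the mean of $\theta_i\theta_j$ is $-1$. Thus
\begin{equation}\label{mean}
\text{every $2\times2$ minor of $\mathbf K(\theta)$ has mean zero over $\Theta_6$.}
\end{equation}

Take $u=f_a=0$, so that $x^{\rm II}$ is constant. Then \eqref{const} is a smooth autonomous equation in $e$. With $\Lambda=[\Lambda_1\ \Lambda_2]$, its linearisation at $0$ has the matrix
\[
\mathbf A=(L-\Lambda_2SC)A_\theta-\Lambda_1\cC,\qquad\theta_i=2\cos(\mathbf q_i^\top x^{\rm II}).
\]
Suppose that \eqref{hinf} holds. Linearising it on finite intervals gives $\int_0^\infty|\exp(\mathbf At)e_0|^2dt\le\nu|e_0|^2$. So $\mathbf A$ is Hurwitz, and $\det(-\mathbf A)>0$. The vectors $\mathbf q_i$ are linearly independent over $\mathbb Q$, because $\sqrt2$ is irrational. By Kronecker's theorem, the values of $\theta$ obtained in this way are dense in $\Theta$. Hence $\det(-\mathbf A)$ is nonnegative on $\Theta$ and not identically zero.

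The matrix $A_\theta$ depends on $\theta$ only through its block $\mathbf K(\theta)$. Replace this block by an arbitrary $4\times2$ matrix $\mathbf K$. Each column of $\mathbf K$ enters only one column of $\mathbf A$, so $\det(-\mathbf A)$ is affine in each column of $\mathbf K$. If $\mathbf K\mathbf v=0$ with $\mathbf v\neq0$, then $\mathbf A$ annihilates the vector
\begin{equation}\label{ev}
(e^{\rm I},e^{\rm II},e_s,e_a)=(0,\mathbf v,-\mathbf v_1,0).
\end{equation}
The determinant thus vanishes when one column of $\mathbf K$ is zero or the two columns agree. It is therefore an alternating bilinear form in these columns, that is, a linear combination of the minors.

By \eqref{mean} and nonnegativity, $\det(-\mathbf A)$ vanishes on $\Theta_6$. It is affine in each $\theta_i$, so its value at an interior point is a combination of all its vertex values with positive weights. These values must all be zero, and the determinant vanishes identically. This is a contradiction.
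\end{proof}

Injecting the output error inside $g$ and adding integrators to the fault model, as in~\cite{ultra}, does not make a constant-gain LMI feasible here. Take the error~\eqref{ev}, with the additional states set to zero. The output error vanishes, and the linearised error velocity is $\Lambda'\mathbf K(\theta)\mathbf v$ for a constant $\Lambda'$. A quadratic Lyapunov function with uniformly negative definite derivative would give a constant $Y$ with $\He(Y\mathbf K(\theta))<0$ on $\Theta$. Then $\det(Y\mathbf K(\theta))>0$, which contradicts \eqref{mean} by the Cauchy--Binet formula. So the LMI of \cite[Proposition~1]{ultra} is infeasible for \eqref{ex} at every order.

\subsection{A disturbance-affected flexible-joint robot}

The benchmark of \cite[Section~5.2]{msw} is
\begin{align*}
\dot x_1&=x_2,&\dot x_2&=-48.6x_1-1.25x_2+48.6x_3+21.6(u+f_a),\\
\dot x_3&=x_4,&\dot x_4&=19.5x_1-19.5x_3-3.33\sin x_3+\omega_1,
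\end{align*}
with $y=(x_1+f_s+0.1\omega_2,\ x_2-0.02\omega_2,\ x_3+x_4)$. We use $H(\theta)x=\theta x_3$ and $\Theta=[-1,1]$.

\emph{An attainable level.} On $\ker R(\theta)$, the error is a linear function of $e_3$ and $w$. Up to bounded multiples of $e_3$, its nonzero components are
\[
e_1=-\frac{\omega_1}{19.5},\quad e_2=0.02\omega_2,\quad e_s=\frac{\omega_1}{19.5}-0.1\omega_2,\quad
e_a=-\frac{2.25\,\omega_1}{19.5}+\frac{0.025\omega_2+0.02\dot\omega_2}{21.6}.
\]
To six decimals, the Gram matrix of the columns belonging to $\omega_1,\omega_2$ is
\[
\begin{bmatrix}0.018573&-0.005262\\-0.005262&0.010401\end{bmatrix},
\]
and its largest eigenvalue is below $0.02116$. The column of $\dot\omega_2$ has squared norm below $10^{-6}$. Hence $|e|^2\le0.0212|w|^2+ce_3^2$ on the kernel, for some $c>0$.

On the kernel, the third component of $M(\theta)z$ is $e_4=-e_3$. So $V=ce_3^2+h|e|^2$, with small $h>0$, satisfies Lemma~\ref{l:finsler}(b) for $\mu=0.146^2>0.0212$. By Theorem~\ref{t2}, the observer~\eqref{obs} attains $\sqrt\mu=0.146$.

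\emph{A bound for all causal estimators.} Let a causal estimator satisfy \eqref{hinf}, and initialise it at zero. When $u=0$ and $y=0$, its estimate must vanish almost everywhere, because the zero trajectory produces these data. The constant signals
\[
x=(1,0,0,0),\qquad f_s=-1,\qquad f_a=9/4,\qquad\omega=(-19.5,0)
\]
also solve the plant equations with $u=0$ and $y=0$. Keep them on $[0,T]$, and then bring $\omega$ linearly to zero in unit time, leaving the faults constant. By causality, $|e|^2=113/16$ almost everywhere on $[0,T]$. Letting $T\to\infty$ in \eqref{hinf} gives
\[
\sqrt\mu\ge\frac{\sqrt{113}}{78}>0.136 .
\]
Theorem~\ref{t2} is thus within $8\%$ of the best level of any causal estimator for this plant, with no restriction on the Lyapunov function. The bound also shows that the value $0.0324$ reported in~\cite{msw} cannot be a valid level for the criterion \cite[(66)]{msw} with the data as printed.

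\section{Conclusion}\label{s:end}

We have replaced the sufficient LMI of~\cite{msw} by a hierarchy whose gain variable depends on the unmeasured slopes. A quadratic program and an adaptive filter turn each solution into a global observer with the same attenuation level, with or without disturbances. For tight families of $C^1$ nonlinearities, the limit of the hierarchy is the best level at which any estimator satisfies the quadratic dissipation inequality~\eqref{diss}. On one plant this limit is zero, although no constant-gain FAUIO attains a finite level. Reducing the size of the online quadratic program and treating non-quadratic storage functions are left for future work.

\begin{thebibliography}{99}
\bibitem{zhang} K. Zhang, B. Jiang, V. Cocquempot, Adaptive observer-based fast fault estimation, Int. J. Control Autom. Syst. 6 (2008) 320--326.
\bibitem{gao} S. Gao, G. Ma, Y. Guo, W. Zhang, Fast actuator and sensor fault estimation based on adaptive unknown input observer, ISA Trans. 129 (2022) 305--323.
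\bibitem{msw} S. Mohite, A. Sheikh, S. R. Wagh, Estimating the faults/attacks using a fast adaptive unknown input observer: an enhanced LMI approach, arXiv:2312.05026 (2023).
\bibitem{zb} A. Zemouche, M. Boutayeb, On LMI conditions to design observers for Lipschitz nonlinear systems, Automatica 49 (2013) 585--591.
\bibitem{circle} A. Zemouche, R. Rajamani, G. Phanomchoeng, B. Boulkroune, H. Rafaralahy, M. Zasadzinski, Circle criterion-based $\mathcal H_\infty$ observer design for Lipschitz and monotonic nonlinear systems: enhanced LMI conditions and constructive discussions, Automatica 85 (2017) 412--425.
\bibitem{ultra} F. Ghanipoor, C. Murguia, P. Mohajerin Esfahani, N. van de Wouw, Robust fault estimators for nonlinear systems: an ultra-local model design, arXiv:2305.14036 (version of June 2024).
\bibitem{annabi} A. M. Annabi, Observer design for Lur'e-type systems via injection of a reconstructed nonlinear output, arXiv:2606.24656 (2026).
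\bibitem{marx} B. Marx, D. Ichalal, J. Ragot, D. Maquin, S. Mammar, Unknown input observer for LPV systems, Automatica 100 (2019) 67--74.
\bibitem{ichalal} D. Ichalal, B. Marx, J. Ragot, D. Maquin, State estimation of Takagi--Sugeno systems with unmeasurable premise variables, IET Control Theory Appl. 4 (2010) 897--908.
\bibitem{sp} R. G. Sanfelice, L. Praly, Convergence of nonlinear observers on $\R^n$ with a Riemannian metric, Parts I--III, arXiv:1412.6730, arXiv:1606.05834, arXiv:2102.08340.
\bibitem{kirszbraun} M. D. Kirszbraun, \"Uber die zusammenziehende und Lipschitzsche Transformationen, Fund. Math. 22 (1934) 77--108.
\bibitem{minty} G. J. Minty, On the extension of Lipschitz, Lipschitz--H\"older continuous, and monotone functions, Bull. Amer. Math. Soc. 76 (1970) 334--339.
\bibitem{boyd} S. Boyd, L. El Ghaoui, E. Feron, V. Balakrishnan, Linear Matrix Inequalities in System and Control Theory, SIAM, 1994.
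\bibitem{levant} A. Levant, Robust exact differentiation via sliding mode technique, Automatica 34 (1998) 379--384.
\bibitem{praly} L. Praly, Asymptotic stabilization via output feedback for lower triangular systems with output dependent incremental rate, IEEE Trans. Automat. Control 48 (2003) 1103--1108.
\end{thebibliography}

\end{document}
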